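\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}[thm]{Problem}
\newenvironment{pf}{\par\noindent\textit{Proof: }}{\hfill$\square$\par\medskip}
\newcommand{\V}{\mathcal V}
\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\ua}{\underline a}
\newcommand{\uv}{\underline v}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Almost Global Stability of a Radial Multilevel Power System\\ with Voltage Dynamics under Explicit Loading Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
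\maketitle

\begin{abstract}
A distribution network with renewable generation has to recover from large disturbances as well as small ones. Wu, van Schuppen and Lin proved local asymptotic stability for a lossless multilevel network with coupled angle, frequency and voltage dynamics. This paper gives a global theorem for the same equations on a radial network with a negative semidefinite susceptance matrix and positive reactive set points. Under an explicit bound on the line loadings, every trajectory converges, and almost every trajectory converges to the same exponentially stable synchronous state. For a fixed number of levels and inertia proportional to damping, the bound is optimal up to a constant factor as a guarantee that all trajectories converge: for every tree and all damping coefficients, we construct network data that exceed it by at most this factor and admit a pole-slipping periodic trajectory. The global theorem persists under sufficiently small losses. Moreover, in the lossless network, local proportional feedback can make any synchronous state with line angles below $\pi/2$ almost globally stable.
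\end{abstract}
\begin{quote}
radial distribution network; almost global stability; voltage dynamics.
\end{quote}

\section{Introduction}\label{sec:intro}
As converters and energy storage systems (ESS) replace synchronous machines, the frequencies and voltages of a distribution network become strongly coupled dynamic variables. Wu, van Schuppen and Lin \cite{Wu} describe such a network by a tree of aggregated buses, each with a swing equation and a voltage equation. Their main stability theorem \cite[Section 5]{Wu} concerns a lossless network. It assumes that a locally unique synchronous state with line angles below $\pi/2$ exists, and that an inequality $C_2>C_1$ between two network-wide constants holds there. Its conclusion is that a sufficiently small neighborhood of this state is attracted to it. This paper gives conditions under which the neighborhood can be replaced by the whole state space, up to a set of measure zero.

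The local question is now well understood. For droop-controlled microgrids, which obey the same equations, boundedness of trajectories and sufficient conditions for local stability were obtained in \cite{Schiffer2014}. Conditions that can be checked bus by bus are given in \cite{Niehues}, and a necessary and sufficient criterion for small-signal stability of lossless networks is proved in \cite{Bacic}. For the static radial power flow problem, the high-voltage solution is characterized in \cite{Dvijotham}. None of these results determines the limit of a trajectory after a large disturbance. Energy methods \cite{Varaiya,Choi} do so for part of the state space.

A global result needs further hypotheses, because a stable synchronous state can coexist with pole slipping, that is, with the persistent rotation of some buses relative to others. Inertia causes this already for two buses \cite{Rohden}. In a star of first-order oscillators, the hub can also rotate while the forces exerted by its neighbors nearly cancel, and the associated threshold involves the square root of the degree \cite{Vlasov}.

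The closest earlier work known to us is that of Schiffer, Efimov and Ortega \cite{Schiffer2019}, who give sufficient conditions for almost global synchronization of radial microgrids by means of Leonov functions, and that of Mercado-Uribe et al.\ \cite{Mercado} on acyclic Kuramoto networks. In these models the voltage magnitudes, and hence the coupling strengths, are constant. We are not aware of a corresponding theorem for the model of \cite{Wu}, nor of matching sufficient and necessary loading bounds for general trees, even at constant voltage.

The contributions of this paper are the following. They concern radial networks with a negative semidefinite susceptance matrix, which are lossless unless stated otherwise. The first two also require positive reactive set points.
\begin{enumerate}
\item Under explicit loading conditions, a network of $n$ buses has exactly $2^{n-1}$ synchronous states, every trajectory converges to one of them, and one of them attracts almost every trajectory (Theorem \ref{thm:main}). The voltage time constants are arbitrary. The conclusions persist under sufficiently small losses (Proposition \ref{prop:loss}).
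\item The conditions hold if every line satisfies
\[
\ell_i\sqrt{1+4\chi_i/\delta}\;\le\;\frac{\delta}{4\sqrt L}.
\]
Here $\ell_i$ is the loading of the line, $\chi_i$ is a dimensionless inertia, $\delta^2$ is the smallest share of a bus in the damping of its subtree, and $L$ is the depth (Theorem \ref{thm:suff}). Conversely, let any tree and dampings be given, with inertia proportional to damping and the reference bus at a centroid of the damping. If $1/(4\sqrt L)$ is replaced by $35$, then some network data satisfy the bound and admit pole slipping (Theorem \ref{thm:nec}).
\item Local proportional ESS feedback, with large gains graded by level, makes any synchronous state with line angles below $\pi/2$ almost globally stable (Proposition \ref{prop:closed}).
\end{enumerate}
Our Lyapunov function starts from the energy function of \cite{Varaiya,Schiffer2014,Wu}. It is made periodic in the angles by the classical device of Bakaev and Guzh, see \cite{Leonov}. The additional ingredients are a dead zone that absorbs arbitrary voltage variations, and estimates in terms of the momenta of subtrees.

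Section \ref{sec:problem} states the problem, and Section \ref{sec:model} introduces the model. The open-loop system is analyzed in Section \ref{sec:open} and the closed-loop system in Section \ref{sec:closed}. Section \ref{sec:loading} proves the two loading bounds, and Section \ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}
The phase angles take values in a torus, so no equilibrium can be globally asymptotically stable. The appropriate substitute is the following.
\begin{defn}{\em Almost global stability.}
An equilibrium is almost globally stable if it is locally exponentially stable and the complement of its domain of attraction has Lebesgue measure zero.
\end{defn}
\begin{prob}{\em Recovery from arbitrary disturbances.}
\begin{enumerate}
\item Find conditions on the network data under which all trajectories converge and one synchronous state is almost globally stable.
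\item Determine how heavily the lines can be loaded before convergence of all trajectories can fail.
\end{enumerate}
\end{prob}

\section{Power system of a radial multilevel network}\label{sec:model}
The network is a tree on a set $\V$ of $n\ge2$ buses. Fix any reference bus $g$ as its root and let $\I=\V\setminus\{g\}$. A bus $i\in\I$ has a parent $i^+$, and the line between them is called line $i$. We write $\mathcal T_i$ for the set consisting of $i$ and its descendants, $\mathcal E_j\subset\I$ for the lines incident with bus $j$, and $\mathcal P_j=\{i\in\I\mid j\in\mathcal T_i\}$ for the lines between $j$ and $g$. The depth is $L=\max_j|\mathcal P_j|$. The three dynamic levels of \cite{Wu} have $n=111$ and $L=2$.

\begin{defn}{\em Combined power system \cite{Wu}.}
With $\theta_{ij}=\theta_i-\theta_j$, the angle, frequency and voltage of bus $i\in\V$ satisfy
\begin{equation}\label{eq:model}
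\begin{aligned}
\dot\theta_i&=\omega_i,\\
m_i\dot\omega_i&=-d_i\omega_i+P_i-\sum_{j\in\V}v_iv_j(g_{ij}\cos\theta_{ij}+b_{ij}\sin\theta_{ij})+u_{i,\omega},\\
\tau_i\dot v_i&=-k_iv_i+Q_i-\sum_{j\in\V}v_iv_j(g_{ij}\sin\theta_{ij}-b_{ij}\cos\theta_{ij})+u_{i,v}.
\end{aligned}
\end{equation}
Here $m_i,d_i,\tau_i,k_i>0$, the set points $P_i,Q_i$ are constant, and $u_{i,\omega},u_{i,v}$ are the ESS inputs. The susceptance matrix $\bm B=(b_{ij})$ is symmetric. For $i\neq j$, $b_{ij}$ is positive if $i$ and $j$ are adjacent and zero otherwise.
\end{defn}

Suppose that the conductances $g_{ij}$ and the inputs vanish. Put $\omega^*=\sum_jP_j/\sum_jd_j$ and $w_j=\omega_j-\omega^*$. For each line define the angle, the capacity and the scheduled flow
\[
\eta_i=\theta_i-\theta_{i^+},\qquad a_i(\bm v)=b_{ii^+}v_iv_{i^+},\qquad f_i=\sum_{j\in\mathcal T_i}(P_j-d_j\omega^*).
\]
The state is $\bm x=(\bm\eta,\bm w,\bm v)\in\mathcal X=\mathbb T^{n-1}\times\R^n\times\R^n_{>0}$. With the potential
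\[
U(\bm\eta,\bm v)=\sum_{j\in\V}\Big(k_jv_j-Q_j\ln v_j-\tfrac12b_{jj}v_j^2\Big)-\sum_{i\in\I}\big(a_i(\bm v)\cos\eta_i+f_i\eta_i\big),
\]
the system \eqref{eq:model} becomes
\begin{equation}\label{eq:red}
\dot{\bm\eta}=\bm E\bm w,\qquad \bm M\dot{\bm w}=-\bm D\bm w-\bm E^\top\nabla_{\bm\eta}U,\qquad \tau_j\dot v_j=-v_j\,\partial U/\partial v_j .
\end{equation}
Here $\bm M=\diag(m_j)$, $\bm D=\diag(d_j)$ and $(\bm E\bm w)_i=w_i-w_{i^+}$. The matrix $\bm E^\top$ is injective because the network is a tree. The gradient of $U$ is periodic in $\bm\eta$, but $U$ itself is not unless all $f_i$ vanish. For this reason the energy alone does not yield a global result.

The \emph{synchronous states} are the equilibria of \eqref{eq:red}. At such a state all $w_j$ are equal, and summation of the swing equations shows that $\bm w=\bm0$. The synchronous states are therefore given by $\bm w=\bm0$ and $\nabla U=\bm0$. In particular, they satisfy $a_i\sin\eta_i=f_i$.

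For $\bm y\in\R^n$ let $p_i(\bm y)=\sum_{j\in\mathcal T_i}m_jy_j$ and $q_i(\bm y)=\sum_{j\in\mathcal T_i}d_jy_j$. Summing the swing equations over $\mathcal T_i$ gives the momentum balance
\begin{equation}\label{eq:mom}
\frac{\mathrm d}{\mathrm dt}p_i(\bm w)=-q_i(\bm w)-\big(a_i(\bm v)\sin\eta_i-f_i\big),\qquad i\in\I .
\end{equation}

\section{Global stability analysis of the open-loop power system}\label{sec:open}
The ESS inputs are zero in this section. The conditions are expressed through the following quantities, which are well defined by Lemma \ref{lem:box} below.

\begin{defn}{\em Voltage bounds and line loadings.}\label{def:load}
Let $\bm B\preceq0$ and $Q_j>0$ for all $j$. Let $\bar{\bm v}$ and $\underline{\bm v}$ be the positive solutions of
\begin{equation}\label{eq:box}
Q_j-k_j\bar v_j+\bar v_j(\bm B\bar{\bm v})_j=0,\qquad
Q_j-\Big(k_j+\sum_{i\ne j}b_{ji}\bar v_i\Big)\uv_j+b_{jj}\uv_j^2=0,
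\end{equation}
and let $\K=\prod_j[\uv_j,\bar v_j]$, $\ua_i=a_i(\underline{\bm v})$ and $\bar a_i=a_i(\bar{\bm v})$. The loading of line $i$ is $\ell_i=|f_i|/\ua_i$. Let $\Pi_i$ be the projection of $\R$ onto the interval with endpoints $f_i/\bar a_i$ and $f_i/\ua_i$, and put
\[
h_i(\eta)=\sin\eta-\Pi_i(\sin\eta),\qquad \mu_i=\frac1{2\pi}\int_0^{2\pi}|h_i(\eta)|\,\mathrm d\eta,\qquad \nu_i=\frac{\ell_i}{\mu_i}.
\]
\end{defn}
On one half of the circle $|h_i|\ge|\sin\eta|$, and on the other half $|h_i|\ge|\sin\eta|-\ell_i$. Hence
\begin{equation}\label{eq:mu}
\mu_i\ge\max\{1/\pi,\;2/\pi-\ell_i/2\}.
\end{equation}

\begin{assum}{\em Assumptions for the global analysis.}\label{as}
\begin{enumerate}
\item \textbf{Network.} All $g_{ij}$ vanish, and $\bm B\preceq0$.
\item \textbf{Reactive set points.} $Q_j>0$ for all $j\in\V$.
\item \textbf{Static loading condition.} All $\ell_i<1$, and for every bus $j$,
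\begin{equation}\label{eq:static}
2\sum_{i\in\mathcal E_j}\frac{\ua_i\ell_i^2}{\sqrt{1-\ell_i^2}}<Q_j .
\end{equation}
\item \textbf{Dynamic loading condition.} There are $z_i>0$ such that, for all $\bm y\in\R^n\setminus\{\bm0\}$,
\begin{equation}\label{eq:dyn}
\mathcal F(\bm y):=\sum_{i\in\I}\frac{\nu_i}{z_i}\Big[\tfrac14\big(z_i|y_i-y_{i^+}|+|q_i(\bm y)|\big)^2+\ua_i|p_i(\bm y)|\,|y_i-y_{i^+}|\Big]<\bm y^\top\bm D\bm y .
\end{equation}
\end{enumerate}
\end{assum}

\begin{rem}\label{rem:as}
The inequality $\bm B\preceq0$ holds for inductive lines without capacitive shunts, where $b_{jj}\le-\sum_{i\ne j}b_{ji}$. The constant $Q_j$ includes $k_j$ times the voltage reference. If it is negative, a small voltage $v_j$ reaches zero in finite time. By \eqref{eq:box} and $\underline{\bm v}\le\bar{\bm v}$ we have $Q_j>\sum_{i\in\mathcal E_j}\ua_i$, so (3) holds automatically if all $\ell_i\le3/5$. Simple tests for (4) are given in Section \ref{sec:loading}. None of the conditions involves the $\tau_j$ or presupposes a synchronous state.
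\end{rem}

Three lemmas prepare the main theorem. They confine the voltages, classify the synchronous states, and provide a Lyapunov function on $\mathcal X$.

\begin{lem}\label{lem:box}
Under Assumption \ref{as} (1)--(2), the equations \eqref{eq:box} have unique positive solutions, and $\uv_j<\bar v_j$. Every forward trajectory stays in a compact subset of $\mathcal X$. Moreover, $\operatorname{dist}(\bm v(t),\K)\to0$, uniformly for initial states in a compact set. In particular, $\bm v\in\K$ on every compact invariant set.
\end{lem}
\begin{pf}
The function $\Phi(\bm v)=\sum_j(k_jv_j-Q_j\ln v_j)-\frac12\bm v^\top\bm B\bm v$ is strictly convex on $\R^n_{>0}$ and has compact sublevel sets. Its unique critical point is $\bar{\bm v}$. Since $b_{jj}\le0$, the second expression in \eqref{eq:box} is strictly decreasing in $\uv_j\ge0$. It is positive at $0$ and equals $-2\bar v_j\sum_{i\ne j}b_{ji}\bar v_i<0$ at $\bar v_j$. This proves the first claim.

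Voltages remain positive, because $\tau_j\dot v_j=Q_j>0$ at $v_j=0$. Consider the system
\[
\tau_j\dot y_j=Q_j-k_jy_j+y_j(\bm B\bm y)_j=-y_j\,\partial_j\Phi(\bm y).
\]
The function $\Phi$ decreases strictly along its nonconstant positive solutions, so all positive solutions tend to $\bar{\bm v}$. The system is cooperative, and $\bm v$ is a subsolution because $\cos\theta_{ij}\le1$. By Kamke's comparison theorem, $\bm v(0)\le\bm y(0)$ implies $\bm v(t)\le\bm y(t)$ for $t\ge0$. Using $\cos\theta_{ij}\ge-1$, we then obtain
\[
\tau_j\dot v_j\ge Q_j-\Big(k_j+\sum_{i\ne j}b_{ji}y_i(t)\Big)v_j+b_{jj}v_j^2 .
\]
The right side is strictly decreasing in $v_j$ and converges to the second expression in \eqref{eq:box}. Scalar comparison bounds $v_j$ from below by a positive function that tends to $\uv_j$. The same comparison functions serve for all initial states in a compact set. Finally, $\bm w$ is bounded, since it solves a stable linear equation with bounded input.
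\end{pf}

The next lemma uses the known relation between the Hessian of the energy and linear stability, see \cite{Schiffer2014,Bacic}. We include the short argument.

\begin{lem}\label{lem:eq}
Under Assumption \ref{as} (1)--(3), for each $\bm\sigma\in\{-1,1\}^{\I}$ there is exactly one synchronous state with $\operatorname{sign}\cos\eta_i=\sigma_i$ for all $i$, and there are no others. All of them are hyperbolic. The state $\bm x^*$ with all $\sigma_i=1$ is exponentially stable, and each of the others has an eigenvalue with positive real part.
\end{lem}
\begin{pf}
By Lemma \ref{lem:box}, a synchronous state has $\bm v\in\K$. For $\bm v\in\K$ we have $|f_i|/a_i(\bm v)\le\ell_i<1$. Thus the equations $a_i(\bm v)\sin\eta_i=f_i$ have exactly one solution $\bm\eta^{\bm\sigma}(\bm v)$ for each sign pattern, and it has a smooth real lift. The synchronous states with pattern $\bm\sigma$ correspond to the critical points in $\K$ of $\Phi_{\bm\sigma}(\bm v)=U(\bm\eta^{\bm\sigma}(\bm v),\bm v)$, whose gradient is $\nabla_{\bm v}U$.

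The Hessian $\bm H$ of $U$ at $(\bm\eta^{\bm\sigma}(\bm v),\bm v)$, evaluated on the increments $e_i$ of $\eta_i$ and $v_jy_j$ of $v_j$, equals
\begin{equation}\label{eq:hess}
\sum_{i\in\I}a_i\cos\eta_i\,\big(e_i+(y_i+y_{i^+})\tan\eta_i\big)^2+S(\bm y),
\end{equation}
where
\[
S(\bm y)=\sum_{j\in\V}(Q_j-b_{jj}v_j^2)y_j^2-\sum_{i\in\I}\Big[2a_i\cos\eta_i\,y_iy_{i^+}+f_i\tan\eta_i\,(y_i+y_{i^+})^2\Big].
\]
The Schur complement $S$ is the Hessian form of $\Phi_{\bm\sigma}$. Applying $\bm B\preceq0$ to the vector $(v_j|y_j|)$ gives $-\sum_jb_{jj}v_j^2y_j^2\ge\sum_i2a_i|y_iy_{i^+}|$. Also $|f_i\tan\eta_i|\le\ua_i\ell_i^2/\sqrt{1-\ell_i^2}$ and $(y_i+y_{i^+})^2\le2y_i^2+2y_{i^+}^2$. Hence $S$ is positive definite by \eqref{eq:static}, and $\Phi_{\bm\sigma}$ has at most one critical point in $\K$.

For $\bm v\in\K$ and arbitrary angles, \eqref{eq:box} shows that $\partial U/\partial v_j\ge0$ if $v_j=\bar v_j$, and $\partial U/\partial v_j\le0$ if $v_j=\uv_j$. At a minimizer of $\Phi_{\bm\sigma}$ over $\K$, the opposite weak inequalities hold on these faces. The minimizer is therefore a critical point.

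At each synchronous state, $\bm H$ is nonsingular by \eqref{eq:hess}. It is positive definite if all $\sigma_i=1$, and has a negative direction otherwise. Let $\bm\xi=(\widetilde{\bm\eta},\widetilde{\bm v})$ denote the deviation from this state. Along the linearization of \eqref{eq:red}, the form $V_2=\frac12\bm w^\top\bm M\bm w+\frac12\bm\xi^\top\bm H\bm\xi$ satisfies
\[
\dot V_2=-\bm w^\top\bm D\bm w-\sum_j(\tau_j/v_j)\,\dot{\widetilde v}_j^{\,2}.
\]
An eigenvalue on the imaginary axis would give a nonzero periodic or constant solution. On it $V_2$ is constant, so $\bm w\equiv\bm0$ and $\dot{\widetilde{\bm v}}\equiv\bm0$. Since $\bm E^\top$ is injective, this forces $\bm H\bm\xi=\bm0$, a contradiction. So the state is hyperbolic. If $\bm H\succ0$, all solutions of the linearization are bounded for $t\ge0$, and it is Hurwitz. Otherwise a solution with $V_2(0)<0$ cannot tend to zero, and some eigenvalue has positive real part.
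\end{pf}

\begin{lem}\label{lem:lyap}
Under Assumption \ref{as}, there are a box $\K'\subset\R^n_{>0}$ containing $\K$ in its interior, a locally Lipschitz function $W:\mathcal X\to\R$ and a constant $c_0>0$ such that, along every trajectory,
\begin{equation}\label{eq:Wdot}
\dot W\le-c_0\,\bm w^\top\bm D\bm w-\sum_{j\in\V}\frac{\tau_j}{v_j}\dot v_j^2
\end{equation}
at almost every time at which $\bm v\in\K'$.
\end{lem}
\begin{pf}
The numbers $\ua_i$ and $\nu_i$ depend continuously on the corners of the box. Both sides of \eqref{eq:dyn} are homogeneous of degree two. By compactness of the unit sphere, we can enlarge the box slightly to $\K'$ and have $\mathcal F(\bm y)\le(1-c_0)\bm y^\top\bm D\bm y$ with $c_0>0$. In this proof, $\ua_i,\bar a_i,h_i,\mu_i,\nu_i$ and $\mathcal F$ refer to $\K'$. Put $\kappa_i=\nu_i\ua_i/z_i$, so that $|f_i|/\mu_i=\kappa_iz_i$, and define
\[
W=\tfrac12\bm w^\top\bm M\bm w+U(\bm\eta,\bm v)+\sum_{i\in\I}\Big[\frac{f_i}{\mu_i}\int_0^{\eta_i}|h_i(\eta)|\,\mathrm d\eta+\kappa_i\,p_i(\bm w)\,h_i(\eta_i)\Big].
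\]
When $\eta_i$ increases by $2\pi$, the potential changes by $-2\pi f_i$ and the integral term by $2\pi f_i$. Hence $W$ is a function on $\mathcal X$.

By \eqref{eq:red}, the first two terms have the derivative $-\bm w^\top\bm D\bm w-\sum_j\tau_j\dot v_j^2/v_j$. If $\bm v\in\K'$, then $f_i/a_i(\bm v)$ lies in the range of $\Pi_i$. The projection property gives $h_i\cdot(\Pi_i(\sin\eta_i)-f_i/a_i)\ge0$, and therefore
\[
h_i\cdot(a_i\sin\eta_i-f_i)\ge a_ih_i^2\ge\ua_ih_i^2 .
\]
Moreover, $h_i$ is $1$-Lipschitz, so $|\frac{\mathrm d}{\mathrm dt}h_i(\eta_i)|\le|\dot\eta_i|$ almost everywhere. By \eqref{eq:mom}, the derivative of the $i$th bracket in $W$ is at most
\[
\kappa_i\Big[|h_i|\big(z_i|\dot\eta_i|+|q_i|\big)-\ua_ih_i^2+|p_i||\dot\eta_i|\Big]
\le\frac{\kappa_i}{\ua_i}\Big[\tfrac14\big(z_i|\dot\eta_i|+|q_i|\big)^2+\ua_i|p_i||\dot\eta_i|\Big],
\]
where we maximized over $|h_i|$. Since $\dot\eta_i=w_i-w_{i^+}$, these bounds add up to $\mathcal F(\bm w)$. This proves \eqref{eq:Wdot}.
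\end{pf}

\begin{thm}{\em Almost global stability of the synchronous state.}\label{thm:main}
Under Assumption \ref{as}, the system \eqref{eq:red} has the following properties.
\begin{itemize}
\item[(a)] There are exactly $2^{n-1}$ synchronous states, all hyperbolic. Exactly one of them, $\bm x^*$, is stable, and it satisfies $|\eta_i^*|<\pi/2$ for all $i\in\I$.
\item[(b)] Every trajectory in $\mathcal X$ converges to a synchronous state.
\item[(c)] The state $\bm x^*$ is almost globally stable.
\end{itemize}
\end{thm}
\begin{pf}
Part (a) is Lemma \ref{lem:eq}. By Lemma \ref{lem:box}, a trajectory stays in a compact set and has $\bm v(t)\in\K'$ for all large $t$. The function $W$ is bounded on this compact set, so \eqref{eq:Wdot} shows that $\bm w$ and $\dot{\bm v}$ are square integrable. The vector field is smooth, so $\dot{\bm w}$, $\ddot{\bm w}$ and $\ddot{\bm v}$ are bounded. Barbalat's lemma gives $\bm w\to\bm0$ and $\dot{\bm v}\to\bm0$, and then $\dot{\bm w}\to\bm0$. Thus the limit set consists of equilibria. It is connected and the equilibria are finite in number, which proves (b).

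By (b), the complement of the domain of attraction of $\bm x^*$ is the union of the stable manifolds of the other synchronous states. These are finitely many immersed submanifolds of positive codimension, so their union has measure zero.
\end{pf}

The next proposition relaxes the lossless and radial hypotheses. It follows the standard argument for the persistence of gradient-like dynamics, cf.\ \cite{Conley}, and gives no explicit size for the perturbation.

\begin{prop}{\em Small losses and weak tie lines.}\label{prop:loss}
Let the data satisfy Assumption \ref{as}. Then (a)--(c) of Theorem \ref{thm:main} remain true for \eqref{eq:model}, in the coordinates $(\bm\eta,\bm w,\bm v)$, for every sufficiently small symmetric matrix $(g_{ij})$ and every symmetric susceptance matrix $\bm B'\preceq0$ sufficiently close to $\bm B$. The matrix $\bm B'$ need not be supported on the tree.
\end{prop}
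\begin{pf}
In the sum of the voltage equations the conductance terms cancel, and $\sum_{i,j}b'_{ij}v_iv_j\cos\theta_{ij}\le0$. Hence $\frac{\mathrm d}{\mathrm dt}\sum_j\tau_jv_j\le\sum_j(Q_j-k_jv_j)$. This gives an ultimate upper bound on $\bm v$. From it follow an ultimate bound on $\bm w$ and, as $Q_j>0$, a positive ultimate lower bound on $\bm v$. So the limit sets of all slightly perturbed systems lie in one compact subset of $\mathcal X$.

Take perturbations tending to zero and, for the $N$th one, any trajectory, with limit set $\mathcal A_N$. Along a subsequence, $\mathcal A_N$ converges in the Hausdorff metric to a compact connected set $\mathcal A$ that is invariant for \eqref{eq:red}. We claim that $\mathcal A$ is a single synchronous state. By Lemmas \ref{lem:box} and \ref{lem:lyap}, $W$ decreases strictly along every nonconstant trajectory in $\mathcal A$. It therefore suffices to show that $W$ is constant on $\mathcal A$.

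Suppose it is not. Choose $W_0$ strictly between the extreme values of $W$ on $\mathcal A$ and different from its values at the equilibria. Unperturbed trajectories that start in $\mathcal A\cap\{W\le W_0\}$ have $W<W_0$ for $t\in[1,2]$. By compactness, for large $N$ the same holds for perturbed trajectories that start in $\{W\le W_0\}$ close to $\mathcal A$. The $N$th trajectory eventually stays close to $\mathcal A$, and it visits $\{W<W_0\}$ at arbitrarily late times. By iteration it eventually stays in $\{W<W_0\}$. This is impossible, since $\mathcal A_N$ contains a point with $W>W_0$.

Consequently, for small perturbations, every limit set lies in a prescribed small neighborhood of one of the $2^{n-1}$ hyperbolic equilibria. Under a $C^1$-small perturbation, the only complete trajectory in such a neighborhood is the continued equilibrium, which is hyperbolic of the same index. This proves (a) and (b), and (c) follows as before.
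\end{pf}

\section{Global stability analysis of the closed-loop power system}\label{sec:closed}
The nonlinear closed-loop results of \cite{Wu} are local, and the one for distributed control assumes a Hurwitz closed-loop matrix. Theorem \ref{thm:main} gives a global result for a different local controller, which measures no angles.

\begin{prop}{\em Almost global stabilization by local feedback.}\label{prop:closed}
Let Assumption \ref{as} (1) hold, and let $\bm x^*$ be any synchronous state with $|\eta_i^*|<\pi/2$ for all $i\in\I$. Apply the inputs
\[
u_{j,v}=-K(v_j-v_j^*),\qquad u_{j,\omega}=-\big(R^{\,L+1-|\mathcal P_j|}-d_j\big)(\omega_j-\omega^*).
\]
For every sufficiently large $K$ there is an $R_0$ such that, for $R\ge R_0$, all closed-loop trajectories converge and $\bm x^*$ is almost globally stable.
\end{prop}
\begin{pf}
The closed loop has the form \eqref{eq:red}, with the same $\omega^*$ and $f_i$ and with the parameters $d_j'=R^{L+1-|\mathcal P_j|}$, $k_j'=k_j+K$ and $Q_j'=Q_j+Kv_j^*$. It has $\bm x^*$ as an equilibrium. Divide \eqref{eq:box} by $K$. The implicit function theorem and the uniqueness in Lemma \ref{lem:box} show that $\bar{\bm v}$ and $\underline{\bm v}$ tend to $\bm v^*$ as $K\to\infty$. Hence $\ell_i\to|\sin\eta_i^*|<1$, and Assumption \ref{as} (2)--(3) holds for large $K$. Furthermore,
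\[
\mu_i\to\frac1{2\pi}\int_0^{2\pi}|\sin\eta-\sin\eta_i^*|\,\mathrm d\eta>|\sin\eta_i^*|,
\]
because $\sin\eta-\sin\eta_i^*$ changes sign. So all $\nu_i<1$ for large $K$. Fix such a $K$.

Take $z_i=d_i'$ and write $y_j=\hat y_j/\sqrt{d_j'}$ with $\|\hat{\bm y}\|_2=1$. As $R\to\infty$, uniformly in $\hat{\bm y}$,
\[
\sqrt{z_i}\,(y_i-y_{i^+})=\hat y_i+O(R^{-1/2}),\qquad q_i(\bm y)/\sqrt{z_i}=\hat y_i+O(R^{-1/2}),\qquad p_i(\bm y)=O(R^{-1/2}).
\]
Thus $\mathcal F(\bm y)\to\sum_i\nu_i\hat y_i^2\le\max_i\nu_i<1$, and \eqref{eq:dyn} holds for large $R$. Theorem \ref{thm:main} applies, and by Lemma \ref{lem:eq} its stable state is the given one.
\end{pf}

\section{Admissible loading of the open-loop power system}\label{sec:loading}
We now make \eqref{eq:dyn} explicit and examine how far it can be relaxed.

\begin{defn}{\em Loading index.}
For $j\in\V$ let $D_j=\sum_{i\in\mathcal T_j}d_i$. For $i\in\I$ define
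\[
\delta=\min_{j\in\V}\sqrt{\frac{d_j}{D_j}},\qquad
\chi_i=\frac{\ua_i}{D_i^{3/2}}\Big(\sum_{j\in\mathcal T_i}\frac{m_j^2}{d_j}\Big)^{1/2},\qquad
\Gamma_i=\frac{\ell_i}{\delta}\sqrt{1+\frac{4\chi_i}{\delta}} .
\]
If $m_j=Td_j$ for all $j$, then $\chi_i=T\ua_i/D_i$.
\end{defn}

\begin{thm}{\em Sufficient bounds on the loading.}\label{thm:suff}
Let Assumption \ref{as} (1)--(2) hold.
\begin{itemize}
\item[(a)] Choose any $s_i>0$ and put $\lambda_i=\nu_i\sqrt{1+2\chi_i/s_i}$. Then Assumption \ref{as} (4) holds if every bus $j$ satisfies
\begin{equation}\label{eq:test}
\frac1{d_j}\sum_{i\in\mathcal E_j}\lambda_is_iD_i+\sum_{i\in\mathcal P_j}\frac{\lambda_i}{2s_i}<1 .
\end{equation}
\item[(b)] If $\Gamma_i\le1/(4\sqrt L)$ for every line, then Assumption \ref{as} holds, and so do all conclusions of Theorem \ref{thm:main}.
\end{itemize}
\end{thm}
\begin{pf}
(a) Fix a line $i$ and set $\gamma=\sqrt{1+2\chi_i/s_i}\ge1$ and $z_i=\gamma s_iD_i$. Put
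\[
X=\sqrt{s_iD_i}\,|y_i-y_{i^+}|,\qquad Y=\Big(\frac1{s_i}\sum_{j\in\mathcal T_i}d_jy_j^2\Big)^{1/2}.
\]
The Cauchy--Schwarz inequality gives $|q_i|\le\sqrt{s_iD_i}\,Y$ and $\ua_i|p_i|\,|y_i-y_{i^+}|\le\chi_iD_iXY$. Hence the $i$th term of $\mathcal F$ is at most
\[
\frac{\nu_i}{4\gamma}\Big[(\gamma X+Y)^2+2(\gamma^2-1)XY\Big]\le\frac{\nu_i\gamma}2(X^2+Y^2).
\]
The last inequality is equivalent to $\gamma^2X^2-2(\gamma^2+\gamma-1)XY+(2\gamma^2-1)Y^2\ge0$. This form is positive semidefinite, since its determinant is $(\gamma-1)^3(\gamma+1)$. Now use $X^2\le2s_iD_i(y_i^2+y_{i^+}^2)$ and sum over the lines. The coefficient of $d_jy_j^2$ in the resulting bound on $\mathcal F(\bm y)$ is the left side of \eqref{eq:test}.

(b) Since $\delta\le1$, we have $\ell_i\le1/4$. So Assumption \ref{as} (3) holds by Remark \ref{rem:as}, and $\mu_i>1/2$ by \eqref{eq:mu}. Take $s_i=\delta\sqrt L/2\ge\delta/2$. Then $\lambda_i\le\delta\Gamma_i/\mu_i<\delta/(2\sqrt L)$. Also $\sum_{i\in\mathcal E_j}D_i\le2D_j\le2d_j/\delta^2$ and $|\mathcal P_j|\le L$. Thus each of the two terms in \eqref{eq:test} is less than $1/2$.
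\end{pf}

Once the voltage bounds and $\omega^*$ are known, \eqref{eq:test} can be evaluated by one bottom-up and one top-down pass through the tree. If the damping of each bus is at least the sum of the dampings of its children, then $\delta^2\ge1/(L+1)$, and the bound in (b) does not deteriorate with the number of buses.

As an example, take the $111$-bus tree of \cite{Wu}, in which each non-leaf bus has ten children, with dampings in the ratio $100:10:1$ from the root downward. For $s_i=1/2$, the left side of \eqref{eq:test} is at most $\frac52\max_i\lambda_i$. By \eqref{eq:mu}, it then suffices that $\ell_i\sqrt{1+4\chi_i}\le0.21$ on every line.

For the converse we place the reference bus at a centroid of the damping, which means that $D_i\le D_g/2$ for all $i\in\I$. Every weighted tree has a centroid. The construction extends to general trees the cancellation at a hub that underlies the rotating states of star networks \cite{Vlasov}.

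\begin{thm}{\em Optimality of the loading bound for every tree.}\label{thm:nec}
Let a tree, coefficients $d_j,\tau_j>0$ and numbers $T,\chi,\Gamma_0>0$ be given. Let $m_j=Td_j$, and let $g$ be a centroid of the damping. Then there are a bus $c$ and data $\bm B,k_j,Q_j,P_j$ satisfying Assumption \ref{as} (1)--(2) with the following properties.
\begin{itemize}
\item[(a)] The lines at $c$ have $\chi_i\le\chi$ and $\ell_i\sqrt{1+4\chi/\delta}\le35\,\delta$, and in particular $\Gamma_i\le35$. All other lines have $\Gamma_i\le\Gamma_0$.
\item[(b)] The system \eqref{eq:red} has a periodic trajectory on which bus $c$ gains one full turn on every other bus in each period.
\end{itemize}
\end{thm}
\begin{pf}
\emph{Step 1: the lines at $c$.} Put $\alpha=\chi/T$ and $\epsilon_0=\min\{\delta/6,1/12\}$. Define $\Omega>0$, $\rho$ and $\rho'$ by
\[
Z:=\Omega\sqrt{1+T^2\Omega^2}=\alpha/\epsilon_0,\qquad \rho=\Omega/Z,\qquad \rho'=T\Omega^2/Z,
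\]
so that $\rho^2+\rho'^2=1$. The components $\beta$ of the tree with $c$ removed are called branches. Let $\Delta_\beta$ be the total damping of $\beta$. We choose $c$, signs $\sigma_\beta$, and the susceptances $b_\beta$ of the lines from $c$ to the branches.

\emph{Case A: $\delta\le1/2$.} Choose $c$ with $d_c=\delta^2D_c\le D_c/4$. The branches can be divided into two groups with total dampings $\Delta^+,\Delta^-\ge D_c/4$. Indeed, if $c\ne g$, the branch containing $g$ has damping $D_g-D_c\ge D_c$, and the others together have $D_c-d_c\ge3D_c/4$. If $c=g$, each branch has damping at most $D_g/2$, and their sum is at least $3D_g/4$. Collect branches in decreasing order of damping until the sum first reaches $D_g/4$. This sum is at most $D_g/2$, so at least $D_g/4$ remains. Let $\sigma_\beta=\pm1$ indicate the group of $\beta$, and put $b_\beta=\alpha D_c\Delta_\beta/(4\Delta^{\pm})$ accordingly. Then
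\begin{equation}\label{eq:cancel}
\sum_\beta\sigma_\beta b_\beta=0,\qquad \sum_\beta b_\beta=\alpha D_c/2 .
\end{equation}

\emph{Case B: $\delta>1/2$.} Let $c\ne g$ be a leaf. There is one branch, and $\Delta_\beta\ge d_c=D_c$. Put $\sigma_\beta=1$ and $b_\beta=\alpha d_c$.

In both cases,
\begin{equation}\label{eq:b}
b_\beta\le\alpha\min\{\Delta_\beta,D_c\},\qquad
\frac{\Delta_\beta\,d_c\,\Omega}{D_g\,b_\beta}\le\min\{4\delta^2,1\}\frac\Omega\alpha=144\,\epsilon_0\rho .
\end{equation}

\emph{Step 2: rigid branches and unit voltages.} We use the time variable $\varphi=\Omega t$ and continuous $2\pi$-periodic functions of $\varphi$, with the supremum norm and the mean $\langle\cdot\rangle$. For complex $|\zeta|\le1$, let $G_\zeta$ annihilate constants and multiply the $N$th Fourier coefficient, $N\ne0$, by
\[
-\frac{\rho'N+\mathrm i\zeta}{N(\rho^2+\rho'^2N^2)} .
\]
Then $G_\rho/Z$ inverts $T\partial_t^2+\partial_t$ on functions of mean zero. The squared moduli of the multipliers for $N$ and $-N$ add up to
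\[
\frac{2(\rho'^2N^2+|\zeta|^2)}{N^2(\rho^2+\rho'^2N^2)^2}\le\frac4{N^2}.
\]
By the Cauchy--Schwarz inequality and Parseval's identity, $\|G_\zeta\|\le\pi\sqrt{2/3}$. Hence $\|G_\zeta\|\cosh\frac12<2.9$.

Consider first the auxiliary system in which all voltages are $1$ and each branch is merged into one bus. Write $\theta_c=\varphi+\xi_c/12$ and $\theta_\beta=\vartheta_\beta+\epsilon_0\xi_\beta$, where $\vartheta_\beta\in\{0,\pi\}$ and $\cos\vartheta_\beta=\sigma_\beta$. The flow from $c$ into $\beta$ is $F_\beta=\sigma_\beta b_\beta\sin(\varphi+\xi_c/12-\epsilon_0\xi_\beta)$. With the set points
\begin{equation}\label{eq:P}
P_c=d_c\Omega+\sum_\beta\langle F_\beta\rangle,\qquad P_j=-\frac{d_j}{\Delta_\beta}\langle F_\beta\rangle\quad(j\in\beta),
\end{equation}
the swing equations hold if
\begin{equation}\label{eq:rigid}
\xi_\beta=\frac{G_\rho F_\beta}{\alpha\Delta_\beta},\qquad \xi_c=-\frac{12}{d_cZ}\sum_\beta G_\rho F_\beta .
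\end{equation}
We embed \eqref{eq:rigid} in a family of fixed point equations $\bm\xi=\mathcal S_{\epsilon,\zeta}(\bm\xi)$ for complex-valued $\bm\xi$, with complex parameters $|\epsilon|\le1/12$ and $|\zeta|\le1$:
\begin{align*}
\xi_\beta&=\frac{\sigma_\beta b_\beta}{\alpha\Delta_\beta}\,G_\zeta\sin(\varphi+\xi_c/12-\epsilon\xi_\beta),\\
\xi_c&=\frac16\sum_\beta\frac{2\sigma_\beta b_\beta}{\alpha D_c}\,G_\zeta\int_0^{\xi_\beta}\cos(\varphi+\xi_c/12-\epsilon u)\,\mathrm du&&\text{in Case A},\\
\xi_c&=-G_\zeta\sin(\varphi+\xi_c/12-\epsilon\xi_\beta)&&\text{in Case B}.
\end{align*}
For $(\epsilon,\zeta)=(\epsilon_0,\rho)$ the right sides are those of \eqref{eq:rigid}. To see this in Case A, subtract $\sum_\beta\sigma_\beta b_\beta\sin(\varphi+\xi_c/12)=0$ from $\sum_\beta F_\beta$ and use $\epsilon_0^2=d_c/(36D_c)$.

On the ball $\|\bm\xi\|\le3$ of the maximum norm, all arguments of sine and cosine are within $1/2$ of the real number $\varphi$. Their values are therefore bounded by $\cosh\frac12$. By \eqref{eq:cancel} and \eqref{eq:b}, $\mathcal S_{\epsilon,\zeta}$ maps this ball into the ball of radius $2.9$. Its Lipschitz constant is at most
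\[
\max\Big\{3\Big(\frac1{12}+\frac1{12}\Big),\ \frac36\Big(1+\frac3{12}\Big)\Big\}=\frac58 .
\]
The fixed point is the uniform limit of the iterates of $\bm0$. It is thus continuous in $(\epsilon,\zeta)$ and holomorphic in each parameter inside its disc. The same holds for
\[
\psi_\beta(\epsilon,\zeta)=\big\langle\sin(\varphi+\xi_c/12-\epsilon\xi_\beta)\big\rangle,\qquad |\psi_\beta|\le\cosh\tfrac12 .
\]

Two symmetries make this mean small. The multipliers of $G_0$ are even in $N$, so $\mathcal S_{\epsilon,0}$ preserves odd functions of $\varphi$. Hence $\psi_\beta(\epsilon,0)=0$. In Case A, $\mathcal S_{0,\zeta}$ preserves the conditions $\xi_c(\varphi+\pi)=\xi_c(\varphi)$ and $\xi_\beta(\varphi+\pi)=-\xi_\beta(\varphi)$. Hence $\psi_\beta(0,\zeta)=0$. We apply the Schwarz lemma in $\zeta$, and in Case A also in $\epsilon$. Since $12\epsilon_0=1$ in Case B, in both cases
\begin{equation}\label{eq:mean}
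|\psi_\beta(\epsilon_0,\rho)|\le12\,\epsilon_0\rho\cosh\tfrac12\le14\,\epsilon_0\rho .
\end{equation}
Let $\bm\xi^0$ be the fixed point for $(\epsilon_0,\rho)$. It is real, and $\|\bm\xi^0\|\le2.9$.

\emph{Step 3: the full system.} Give every line inside a branch the susceptance $\Lambda$. Put $b_{jj}=-\sum_{i\ne j}b_{ji}$ and $k_j=Q_j=\Lambda^3$. Then Assumption \ref{as} (1)--(2) holds. We look for a solution
\[
\theta_c=\varphi+\xi_c/12,\qquad \theta_j=\vartheta_\beta+\epsilon_0\xi_\beta+y_j\quad(j\in\beta),\qquad \sum_{j\in\beta}d_jy_j=0,
\]
with $\bm\xi,\bm y,\bm v$ real and periodic. Fix $0<r\le0.1$. Let $\mathcal C$ be the closed convex set of such triples with
\[
\|\bm\xi-\bm\xi^0\|\le r,\qquad \|\bm y\|\le\Lambda^{-2/5},\qquad \|\bm v-\bm1\|\le\Lambda^{-1}.
\]
All the following estimates are uniform on $\mathcal C$ as $\Lambda\to\infty$. The actual flow $F_\beta$ from $c$ into $\beta$ differs by $o(1)$ from the expression in Step 2. The flow on a line $(i,j)$ inside a branch is $\Lambda(y_i-y_j)+O(\Lambda^{-1/5})$.

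Define the set points by \eqref{eq:P}, using the actual flows. Internal flows cancel when the swing equations are summed over a branch. Hence \eqref{eq:model} holds if \eqref{eq:rigid} holds with the actual flows and, in addition,
\begin{equation}\label{eq:fast}
T\ddot{\bm y}+\dot{\bm y}+\Lambda\bm A\bm y=\bm r_1(\bm\xi,\bm y,\bm v),\qquad
\tau_j\dot v_j+\Lambda^3(v_j-1)=r_{2,j}(\bm\xi,\bm y,\bm v).
\end{equation}
Here $\bm A$ is the unweighted Laplacian of the branches with row $j$ divided by $d_j$. The terms $\bm r_1=O(1)$ and $r_{2,j}=O(\Lambda)$ collect the remaining flows, and $\bm r_1$ has zero $d$-weighted sum on each branch. On the subspace of vectors with this property, $\bm A$ is self-adjoint and positive definite for the weights $d_j$. For large $\Lambda$, a mode with eigenvalue $\lambda$ has the impulse response
\[
\frac{e^{-t/(2T)}\sin\varpi t}{T\varpi},\qquad \varpi^2=\frac{\Lambda\lambda}T-\frac1{4T^2},
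\]
whose $L^1$ norm is at most $2/\varpi=O(\Lambda^{-1/2})$.

Evaluate the right sides of \eqref{eq:rigid} and \eqref{eq:fast} at a point of $\mathcal C$, and let $(\bm\xi',\bm y',\bm v')$ be the periodic solution of the resulting linear equations. Then $\bm\xi'=\mathcal S_{\epsilon_0,\rho}(\bm\xi)+o(1)$, and
\[
\|\bm\xi'-\bm\xi^0\|\le\tfrac58r+o(1),\qquad \|\bm y'\|=O(\Lambda^{-1/2}),\qquad \|\bm v'-\bm1\|=O(\Lambda^{-2}).
\]
For large $\Lambda$ this defines a continuous map of $\mathcal C$ into itself. For fixed $\Lambda$ the images have uniformly bounded derivatives, so the map is compact. Schauder's theorem gives a fixed point, which proves (b).

\emph{Step 4: the loadings.} Here $\bar{\bm v}=\bm1$ and $\underline{\bm v}=\bm1-O(\Lambda^{-2})$. By \eqref{eq:P}, $\omega^*=d_c\Omega/D_g$, and the line $i$ from $c$ to $\beta$ has $|f_i|=|\langle F_\beta\rangle+\Delta_\beta\omega^*|$. By \eqref{eq:b}, \eqref{eq:mean} and $\epsilon_0\le\delta/6$,
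\[
\ell_i\le158\,\epsilon_0\rho+r/6+o(1)\le27\,\delta\rho,
\]
if $r$ is chosen small and then $\Lambda$ large. For this line, $D_i$ is $\Delta_\beta$ or $D_c$, so $\chi_i\le Tb_\beta/D_i\le\chi$. Moreover,
\[
\rho^{-2}=1+T^2\Omega^2\ge\max\{1,TZ\}\ge\max\{1,6\chi/\delta\},
\]
which gives $\rho^2(1+4\chi/\delta)\le5/3$. Since $27\sqrt{5/3}<35$, the lines at $c$ satisfy (a). Every other line has $f_i=O(1)$, $\ell_i=O(\Lambda^{-1})$ and $\chi_i=O(\Lambda)$. Hence $\Gamma_i=O(\Lambda^{-1/2})$, which is at most $\Gamma_0$ for large $\Lambda$.
\end{pf}

For bounded depth, inertia proportional to damping and a centroid as reference, the two theorems identify, up to constants, the loading that guarantees convergence of all trajectories for all network data. It is of order $\delta$ for $\chi\le\delta$, and of order $\delta^{3/2}\chi^{-1/2}$ for $\chi\ge\delta$.

\begin{rem}
If $\chi$ is large and $\Gamma_0\le3/5$, the networks of Theorem \ref{thm:nec} have all $\ell_i\le3/5$. By Lemma \ref{lem:eq}, they then have an exponentially stable synchronous state. For large $\Lambda$ they also satisfy the inequality $C_2>C_1$ of \cite{Wu}, because $C_1$ stays bounded while $C_2$ grows at least like $\Lambda^3$. So on no tree do the hypotheses of \cite{Wu} imply convergence of all trajectories. Some condition such as \eqref{eq:dyn} has to be added, and where it fails the local theorems of \cite{Wu,Bacic} may still apply.
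\end{rem}

\section{Conclusion}\label{sec:conclusion}
For a lossless radial network with $\bm B\preceq0$ and positive reactive set points, explicit loading bounds turn local stability into almost global stability, with the voltage dynamics fully retained. The conclusion survives small losses. In the lossless network, graded local feedback extends it to every synchronous state with line angles below $\pi/2$.

The optimality result is a worst-case statement over susceptances, voltage gains and set points, and it concerns convergence of all trajectories. We do not claim that the pole-slipping trajectory attracts an open set. It remains open whether the factor $\sqrt L$ is needed for deep networks, and how large the losses may be.

\begin{thebibliography}{99}
\bibitem{Bacic} I. Ba\v{c}i\'c, J. Niehues, P. C. B\"ottcher, C. Dieball, L. Rydin Gorj\~ao, A. Benigni, F. Hellmann, and D. Witthaut. A graph-theoretic view on the small-signal stability of inverter-based power grids. arXiv:2607.08260, 2026.
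\bibitem{Choi} Y.-P. Choi and Z. Li. On the region of attraction of phase-locked states for swing equations on connected graphs with inhomogeneous dampings. arXiv:1610.08437, 2016.
\bibitem{Conley} C. Conley. \emph{Isolated Invariant Sets and the Morse Index}. American Mathematical Society, 1978.
\bibitem{Dvijotham} K. Dvijotham, E. Mallada, and J. W. Simpson-Porco. High-voltage solution in radial power networks: existence, properties and equivalent algorithms. \emph{IEEE Control Systems Letters}, 2017. arXiv:1706.05290.
\bibitem{Leonov} G. A. Leonov, D. V. Ponomarenko, and V. B. Smirnova. \emph{Frequency-Domain Methods for Nonlinear Analysis: Theory and Applications}. World Scientific, 1996.
\bibitem{Mercado} A. Mercado-Uribe, J. Mendoza-\'Avila, D. Efimov, and J. Schiffer. A Leonov function for almost global synchronization conditions in acyclic networks of heterogeneous Kuramoto oscillators. In \emph{IFAC World Congress}, 2023.
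\bibitem{Niehues} J. Niehues, R. Delabays, A. B\"uttner, and F. Hellmann. Small-signal stability of power systems with voltage droop. arXiv:2411.10832, 2024.
\bibitem{Rohden} M. Rohden, A. Sorge, D. Witthaut, and M. Timme. Impact of network topology on synchrony of oscillatory power grids. \emph{Chaos}, 24:013123, 2014.
\bibitem{Schiffer2019} J. Schiffer, D. Efimov, and R. Ortega. Global synchronization analysis of droop-controlled microgrids: a multivariable cell structure approach. \emph{Automatica}, 109:108550, 2019.
\bibitem{Schiffer2014} J. Schiffer, R. Ortega, A. Astolfi, J. Raisch, and T. Sezi. Conditions for stability of droop-controlled inverter-based microgrids. \emph{Automatica}, 50(10):2457--2469, 2014.
\bibitem{Varaiya} P. Varaiya, F. F. Wu, and R.-L. Chen. Direct methods for transient stability analysis of power systems: recent results. \emph{Proceedings of the IEEE}, 73(12):1703--1715, 1985.
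\bibitem{Vlasov} V. Vlasov, Y. Zou, and T. Pereira. Explosive synchronization is discontinuous. \emph{Physical Review E}, 92:012904, 2015.
\bibitem{Wu} X. Wu, J. H. van Schuppen, and H. X. Lin. Control and stability of a multilevel power system for a future distribution network. arXiv:2601.06766, 2026.
\end{thebibliography}
\end{document}
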